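# Mean-square performance of proportionate update based filters: A short derivation through scalar recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the state-space recursion of Sayin, Yilmaz, Demir and Kozat for the transient behavior of proportionate and Krylov-proportionate normalized filters with an error nonlinearity. We work under their modeling assumptions: white Gaussian regressors and noise, jointly Gaussian *a priori* errors, a separation condition, and replacement of the gain matrix by its mean. Squaring one coordinate of the update in the eigenbasis of the gain gives a scalar recursion, and the state-space model is a linear combination of these recursions. The proof uses no Price's theorem, matrix-valued integral, differentiation or Cayley–Hamilton theorem. When a steady state exists, the same recursion gives the steady-state and tracking formulas. We also restore an input variance factor missing from the printed integrals and identify the term that the assumptions discard.

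*Keywords:* Proportionate update; Krylov subspace; NLMF; Transient analysis; Steady-state analysis; Tracking performance

## 1. Introduction

Echo cancellation and related identification problems often involve a sparse impulse response. Proportionate algorithms exploit this structure by giving each coefficient its own step size [2,3], and a Krylov change of basis carries the idea over to dispersive systems [4]. In [1], Sayin et al. combine these updates with the mean-fourth and mixed-norm objectives. Their main result, Theorem 1 of [1], describes the learning behavior of the whole family through an $M$-dimensional state-space recursion. Their Theorems 2 and 3 give the steady-state and tracking performance.

The derivation in [1], which is the only one we know for this theorem, follows the weighted energy method of Al-Naffouri and Sayed [5]. It treats the error nonlinearity through Price's theorem. It evaluates one normalized moment by differentiating an $M$-fold matrix-valued Gaussian integral in an auxiliary parameter and integrating back, as in [6,7], and a second moment by a further differentiation. It then closes the recursion through the Cayley–Hamilton theorem.

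In this paper, we show that it suffices to follow a single coordinate. The ingredients are classical. Eigen-coordinates are standard in the analysis of the LMS algorithm [8], and proportionate filters are studied tap by tap in [9,10]. The closest work is that of Chan and Zhou [7,11], who obtain decoupled difference equations for normalized filters from generalized Abelian integrals and, for nonlinear errors, Price's theorem. The regression identity in our Step 1 is Bussgang's [12], and the Laplace integral in Step 2 is the usual device for ratios of quadratic forms [13]. Step 3 uses the well-known eigenvectors of a companion matrix. Our part is to arrange these facts so that the machinery above becomes unnecessary, and we prove each of them where it is used.

Our contributions, under the assumptions of [1], are as follows. (1) We prove the transient theorem in three elementary steps, without its mean-square stability hypothesis. (2) We obtain a finer recursion that describes each mode separately and admits a time-varying mean gain. (3) We read off the steady-state and tracking theorems from its fixed point.

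Section 2 describes the filters. Section 3 contains the assumptions and all proofs. Section 4 works out an example, and Section 5 concludes.

*Notation:* Bold lowercase and uppercase letters denote column vectors and matrices. We write $\|\mathbf a\|_{\boldsymbol\Sigma}^2=\mathbf a^T\boldsymbol\Sigma\mathbf a$, and $\mathrm{Tr}$ is the trace. The subscript $t$ denotes time, while $j,k,l$ index coordinates.

## 2. System description

We observe $d_t=\mathbf w_o^T\mathbf x_t+v_t$, where $\mathbf w_o\in\mathbb R^M$ is unknown, $\mathbf x_t$ is the regressor and $v_t$ is noise. For an estimate $\mathbf w_t$, the deviation, the *a priori* error and the output error are

$$\tilde{\mathbf w}_t\triangleq\mathbf w_o-\mathbf w_t,\qquad e_{a,t}\triangleq\mathbf x_t^T\tilde{\mathbf w}_t,\qquad e_t\triangleq e_{a,t}+v_t .$$

The filters under study are

$$\mathbf w_{t+1}=\mathbf w_t+\mu\,\mathbf g_tf(e_t),\qquad \mathbf g_t\triangleq\frac{\boldsymbol\Phi_t\mathbf x_t}{\mathbf x_t^T\boldsymbol\Phi_t\mathbf x_t+\epsilon},\tag{1}$$

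where $\mu,\epsilon>0$ and $f$ is measurable. The choices $f(e)=e$, $2e^3$ and $\delta e+2(1-\delta)e^3$ give the mean-square, mean-fourth and mixed-norm updates.

The gain is $\boldsymbol\Phi_t=\mathbf U\boldsymbol\Lambda_t\mathbf U^T$ with a fixed orthogonal matrix $\mathbf U$. This matrix is the identity for the proportionate algorithms and the Krylov basis for the Krylov-proportionate ones. The diagonal matrix $\boldsymbol\Lambda_t$ is a function of $\mathbf w_t$. We only use that its diagonal entries lie in a fixed compact subset of $(0,\infty)$, which is true of the gain rules in [1]. In particular, $\mathbf g_t$ is bounded. We take the second moments of $\tilde{\mathbf w}_t$ and $f(e_t)$ to be finite, so that all expectations below exist.

We next analyze the mean-square behavior of (1).

## 3. Performance analysis

Let $\bar{\boldsymbol\Phi}_t\triangleq E[\boldsymbol\Phi_t]=\mathbf U\,\mathrm{diag}\{\lambda_k\}\,\mathbf U^T$. Let $\bar{\mathbf g}_t$ denote $\mathbf g_t$ with $\bar{\boldsymbol\Phi}_t$ in place of $\boldsymbol\Phi_t$. The following are the assumptions of [1], in the form in which they are applied there. The weighting $\boldsymbol\Sigma$ is an arbitrary symmetric positive definite matrix.

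**Assumption 1.** The sequences $\mathbf x_t\sim\mathcal N(\mathbf 0,\sigma_x^2\mathbf I)$ and $v_t\sim\mathcal N(0,\sigma_v^2)$ are i.i.d., and they are independent of each other and of the initial weights.

**Assumption 2.** The errors $e_{a,t}$ and $\mathbf g_t^T\boldsymbol\Sigma\tilde{\mathbf w}_t$ are jointly Gaussian.

**Assumption 3.** The variables $\|\mathbf g_t\|_{\boldsymbol\Sigma}^2$ and $f^2(e_t)$ are uncorrelated.

**Assumption 4.** The gain can be replaced by its mean, i.e., $\mathbf g_t$ by $\bar{\mathbf g}_t$, in $E[e_{a,t}\,\mathbf g_t^T\boldsymbol\Sigma\tilde{\mathbf w}_t]$ and $E[\|\mathbf g_t\|_{\boldsymbol\Sigma}^2]$.

Here $\mathbf g_t^T\boldsymbol\Sigma\tilde{\mathbf w}_t$ and $\|\mathbf g_t\|^2_{\boldsymbol\Sigma}$ are the weighted error and the weighted regressor energy in Eq. (17) of [1]. Assumption 4 is the replacement made in its Eqs. (20) and (25). Assumptions 2–4 are idealizations, and Remark 3.3 states what holds without them.

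The results are expressed through

$$h_G\triangleq\frac{E[e_{a,t}f(e_t)]}{E[e_{a,t}^2]},\qquad h_U\triangleq E[f^2(e_t)],$$

where $h_G$ may be given any value if $E[e_{a,t}^2]=0$. They also involve the integrals $I_k\triangleq\int_0^\infty L_k(\beta)\,d\beta$ and $\tilde I_k\triangleq\int_0^\infty\beta L_k(\beta)\,d\beta$, where

$$L_k(\beta)\triangleq\frac{e^{-\beta\epsilon}}{1+2\beta\sigma_x^2\lambda_k}\prod_{l=1}^M(1+2\beta\sigma_x^2\lambda_l)^{-1/2}.\tag{2}$$

With $y_k\triangleq\lambda_kI_k>0$, we set

$$\mathbf Y\triangleq\mathbf U\,\mathrm{diag}\{y_k\}\,\mathbf U^T,\qquad \tilde{\mathbf Y}\triangleq\mathbf U\,\mathrm{diag}\{\lambda_k\tilde I_k\}\,\mathbf U^T,\qquad \bar{\mathbf Y}\triangleq\tilde{\mathbf Y}\mathbf Y^{-1}\bar{\boldsymbol\Phi}_t .$$

We suppress the dependence of these quantities on $t$.

**Remark 3.1.** The integrals printed in [1] have $\lambda_l$ where (2) has $\sigma_x^2\lambda_l$, so the two versions agree for $\sigma_x^2=1$. The input variance is still present in Eq. (23) of [1] and is lost afterwards. Section 4 shows that it is needed.

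### 3.1. Transient analysis

Fix $t$, and let $z_k,u_k,g_k,\bar g_k$ be the $k$th entries of $\mathbf U^T\mathbf x_t$, $\mathbf U^T\tilde{\mathbf w}_t$, $\mathbf U^T\mathbf g_t$, $\mathbf U^T\bar{\mathbf g}_t$. By Assumption 1, the $z_k$ are i.i.d. $\mathcal N(0,\sigma_x^2)$ and independent of $\tilde{\mathbf w}_t$. Moreover,

$$e_{a,t}=\sum_j z_ju_j,\qquad \bar g_k=\frac{\lambda_kz_k}{S},\qquad S\triangleq\epsilon+\sum_l\lambda_lz_l^2 .$$

The update (1) sends $u_k$ to $u_k-\mu g_kf(e_t)$. Hence the power $p_{k,t}\triangleq E[u_k^2]$ of the $k$th mode obeys

$$p_{k,t+1}=p_{k,t}-2\mu E[u_kg_kf(e_t)]+\mu^2E[g_k^2f^2(e_t)].\tag{3}$$

*Step 1: Removing the nonlinearity.* Put $a=e_{a,t}$ and $b=\mathbf g_t^T\boldsymbol\Sigma\tilde{\mathbf w}_t$. Both are odd in $\mathbf x_t$ and so have zero mean. Let $c=E[ab]/E[a^2]$. The residual $b-ca$ is uncorrelated with $a$, hence independent of $a$ by Assumption 2. Since $v_t$ is independent of $(a,b)$, the residual is also independent of $e_t=a+v_t$. Therefore

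$$E[bf(e_t)]=c\,E[af(e_t)]=h_GE[ab].$$

(If $E[a^2]=0$, then $\tilde{\mathbf w}_t=\mathbf 0$ almost surely and both ends vanish.) Assumption 3 gives $E[\|\mathbf g_t\|^2_{\boldsymbol\Sigma}f^2(e_t)]=h_UE[\|\mathbf g_t\|^2_{\boldsymbol\Sigma}]$. By Assumption 4, we may replace $\mathbf g_t$ by $\bar{\mathbf g}_t$ on the right side of both identities.

The identities are linear in $\boldsymbol\Sigma$. They therefore hold for the projector $\mathbf P_k=(\mathbf I+\mathbf P_k)-\mathbf I$ onto the $k$th column of $\mathbf U$, that is,

$$E[u_kg_kf(e_t)]=h_GE[u_k\bar g_ke_{a,t}],\qquad E[g_k^2f^2(e_t)]=h_UE[\bar g_k^2].\tag{4}$$

*Step 2: Evaluating the moments.* For $s\ge0$, multiplying the $\mathcal N(0,\sigma_x^2)$ density by $e^{-sz^2}$ gives $(1+2s\sigma_x^2)^{-1/2}$ times the zero-mean Gaussian density of variance $\sigma_x^2/(1+2s\sigma_x^2)$. Applying this to each $z_l$ with $s=\beta\lambda_l$ yields

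$$E[z_k^2e^{-\beta S}]=\sigma_x^2L_k(\beta).$$

Since $S^{-1}=\int_0^\infty e^{-\beta S}d\beta$ and $S^{-2}=\int_0^\infty\beta e^{-\beta S}d\beta$, and the integrands are nonnegative,

$$E[z_k^2/S]=\sigma_x^2I_k,\qquad E[z_k^2/S^2]=\sigma_x^2\tilde I_k.\tag{5}$$

For $j\neq k$, the variable $z_jz_k/S$ is odd in $z_j$ and has zero mean. Thus

$$E[u_k\bar g_ke_{a,t}]=\lambda_k\sum_jE[u_ku_j]\,E\!\left[\frac{z_kz_j}{S}\right]=\sigma_x^2y_kp_{k,t},\qquad E[\bar g_k^2]=\sigma_x^2\lambda_k^2\tilde I_k .$$

Inserting these values and (4) into (3), we obtain the scalar recursion

$$\boxed{\,p_{k,t+1}=(1-2\mu\sigma_x^2h_Gy_k)\,p_{k,t}+\mu^2\sigma_x^2h_U\lambda_k^2\tilde I_k\,}\tag{6}$$

*Step 3: Adding the modes.* Write $\det(y\mathbf I-\mathbf Y)=y^M+c_{M-1}y^{M-1}+\dots+c_0$, and let

$$\mathbf F\triangleq\begin{bmatrix}0&1&&\\ &\ddots&\ddots&\\ &&0&1\\ -c_0&\cdots&-c_{M-2}&-c_{M-1}\end{bmatrix},\qquad \mathbf m_k\triangleq\begin{bmatrix}1\\ y_k\\ \vdots\\ y_k^{M-1}\end{bmatrix}.$$

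Then $\mathbf F\mathbf m_k=y_k\mathbf m_k$, where the last row holds because $y_k$ is a root of the polynomial. Multiplying (6) by $\mathbf m_k$ and summing over $k$ gives

$$\sum_kp_{k,t+1}\mathbf m_k=(\mathbf I-2\mu\sigma_x^2h_G\mathbf F)\sum_kp_{k,t}\mathbf m_k+\mu^2\sigma_x^2h_U\sum_k\lambda_k^2\tilde I_k\mathbf m_k .$$

The entries of these sums are $\sum_kp_{k,t}y_k^j=E[\|\tilde{\mathbf w}_t\|^2_{\mathbf Y^j}]$, its analogue at $t+1$, and $\sum_k\lambda_k^2\tilde I_ky_k^j=\mathrm{Tr}\{\tilde{\mathbf Y}\mathbf Y^j\bar{\boldsymbol\Phi}_t\}$. This proves the main theorem of [1].

**Theorem 1.** *Let the filter (1) satisfy Assumptions 1–4. Fix $t$, and form $\mathbf Y$ and $\tilde{\mathbf Y}$ from $\bar{\boldsymbol\Phi}_t$. Then every mode obeys (6), and*

$$\mathcal W_{t+1}=\mathcal A_t\mathcal W_t+\mu^2\sigma_x^2\mathcal Y_t,\qquad \mathcal A_t\triangleq\mathbf I-2\mu\sigma_x^2h_G\mathbf F,\tag{7}$$

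*where, for $\tau\in\{t,t+1\}$,*

$$\mathcal W_\tau\triangleq\begin{bmatrix}E[\|\tilde{\mathbf w}_\tau\|^2]\\ E[\|\tilde{\mathbf w}_\tau\|^2_{\mathbf Y}]\\ \vdots\\ E[\|\tilde{\mathbf w}_\tau\|^2_{\mathbf Y^{M-1}}]\end{bmatrix},\qquad \mathcal Y_t\triangleq h_U\begin{bmatrix}\mathrm{Tr}\{\tilde{\mathbf Y}\bar{\boldsymbol\Phi}_t\}\\ \mathrm{Tr}\{\tilde{\mathbf Y}\mathbf Y\bar{\boldsymbol\Phi}_t\}\\ \vdots\\ \mathrm{Tr}\{\tilde{\mathbf Y}\mathbf Y^{M-1}\bar{\boldsymbol\Phi}_t\}\end{bmatrix}.$$

The matrix $\mathcal A_t$ is entry for entry the one displayed in [1]. In [1], the $\lambda_k$ are frozen at the values determined by the true system, so that $\mathbf Y$ is constant and (7) can be iterated. The recursion (6) can be iterated for any given sequence of mean gains, because $p_{k,t}$ is defined through $\mathbf U$ alone.

**Remark 3.2.** The modes interact only through the mean square deviation (MSD) $\xi_t\triangleq\sum_kp_{k,t}$. Indeed, under Assumptions 1 and 2, $e_t$ is zero-mean Gaussian with variance $\sigma_e^2=\sigma_x^2\xi_t+\sigma_v^2$. Regressing $e_{a,t}$ on $e_t$ as in Step 1 gives $h_G=E[e_tf(e_t)]/\sigma_e^2$, so both $h_G$ and $h_U$ are functions of $\xi_t$. For $f(e)=\delta e+2(1-\delta)e^3$, the moments $E[e_t^4]=3\sigma_e^4$ and $E[e_t^6]=15\sigma_e^6$ give

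$$h_G=\delta+6(1-\delta)\sigma_e^2,\qquad h_U=\delta^2\sigma_e^2+12\delta(1-\delta)\sigma_e^4+60(1-\delta)^2\sigma_e^6 .$$

This formula, with its cases $\delta=1$ and $\delta=0$, is Table 1 of [1].

**Remark 3.3.** Both here and in [1], Assumptions 2–4 are approximations that a running filter does not satisfy exactly. For instance, an exactly Gaussian $e_{a,t}$ forces $\|\tilde{\mathbf w}_t\|$ to be deterministic. Then $\mathbf g_t^T\tilde{\mathbf w}_t$ is bounded, so it is Gaussian only if it vanishes.

Our proof uses these assumptions only to obtain (4), and so it also yields an exact statement. Define the defect

$$r_{k,t}\triangleq\mu^2\big(E[g_k^2f^2(e_t)]-h_UE[\bar g_k^2]\big)-2\mu\big(E[u_kg_kf(e_t)]-h_GE[u_k\bar g_ke_{a,t}]\big).$$

Under Assumption 1 alone, (3) and Steps 2 and 3 show that (6) holds with $r_{k,t}$ added to its right side, and (7) holds with $\sum_kr_{k,t}\mathbf m_k$ added. Assumptions 2–4 serve to discard this term. By linearity, imposing them for $\boldsymbol\Sigma=\mathbf I,\mathbf Y,\dots,\mathbf Y^{M-1}$ already suffices for (7). Like [1], we do not bound the defect in general.

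We now turn to the limit of (6).

### 3.2. Steady-state analysis

We say that the filter reaches a steady state if $\bar{\boldsymbol\Phi}_t$, $h_G$, $h_U$ and all the weighted energies $E[\|\tilde{\mathbf w}_t\|^2_{\boldsymbol\Sigma}]$ converge, with $\lim h_G\ne0$. As in [1], the existence of a steady state is a hypothesis. From here on, all symbols denote limiting values.

Each $p_{k,t}$ is a difference of two weighted energies and therefore has a limit $p_k$. The integrals $I_k$ and $\tilde I_k$ are continuous in the gains by dominated convergence. Letting $t\to\infty$ in (6) gives

$$p_k=\frac\mu2\,\frac{\lambda_k\tilde I_k}{I_k}\,\frac{h_U}{h_G}.\tag{8}$$

The numbers $\lambda_k\tilde I_k/I_k$ are the eigenvalues of $\bar{\mathbf Y}$, so summing over $k$ proves the following.

**Theorem 2.** *If the filter (1) satisfies Assumptions 1–4 and reaches a steady state, then its limiting MSD satisfies*

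$$\xi=\frac\mu2\,\mathrm{Tr}\{\bar{\mathbf Y}\}\,\frac{h_U}{h_G}.$$

A drifting system changes this calculation by one term.

### 3.3. Tracking performance

Let $\mathbf w_{o,t+1}=\mathbf w_{o,t}+\mathbf q_t$. The increments have zero mean and covariance $\mathbf C$, and they are independent of one another, the regressors, the noise and the initial weights. The new deviation then contains the additional term $\mathbf q_t$, which is independent of its other terms. Hence (3) and (6) gain the summand $C_k\triangleq(\mathbf U^T\mathbf C\mathbf U)_{kk}$, and the right side of (8) gains $C_k/(2\mu\sigma_x^2h_Gy_k)$. Since $\sum_kC_k/y_k=\mathrm{Tr}\{\mathbf C\mathbf Y^{-1}\}$, we obtain the last theorem of [1].

**Theorem 3.** *Under this random walk model, if the filter (1) satisfies Assumptions 1–4 and reaches a steady state, then its limiting MSD satisfies*

$$\xi'=\frac{\mu\sigma_x^2\,\mathrm{Tr}\{\bar{\mathbf Y}\}\,h_U+\mu^{-1}\mathrm{Tr}\{\mathbf C\mathbf Y^{-1}\}}{2\sigma_x^2h_G}.$$

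The next section checks the model in a case that can be solved exactly.

## 4. An analytical example

Take $\boldsymbol\Phi_t=\mathbf I/M$, $f(e)=e$ and $M\ge3$, and let $\epsilon\downarrow0$. This is the NLMS algorithm. Symmetry gives $E[z_k^2/S]=1$, so (5) requires $I_k=\sigma_x^{-2}$. Thus $I_k$ must depend on the input variance, as noted in Remark 3.1.

From $E[\|\mathbf x_t\|^{-2}]=1/((M-2)\sigma_x^2)$, we also get $\tilde I_k=M/((M-2)\sigma_x^4)$. Summing (6) over $k$ gives the model

$$\xi_{t+1}=\Big(1-\frac{2\mu}M+\frac{\mu^2}{M-2}\Big)\xi_t+\frac{\mu^2\sigma_v^2}{(M-2)\sigma_x^2}.$$

Under Assumption 1 alone, we can square (1) directly and use $E[e_{a,t}^2/\|\mathbf x_t\|^2]=\xi_t/M$. The result is the same recursion with $\mu^2/M$ in place of $\mu^2/(M-2)$ inside the parentheses. The total defect in this example is therefore

$$\sum_kr_{k,t}=-\frac{2\mu^2\xi_t}{M(M-2)},$$

which is small relative to the contraction term $2\mu\xi_t/M$ for long filters or small step sizes.

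## 5. Conclusion

Under the assumptions of [1], each mode of a proportionate or Krylov-proportionate filter obeys the scalar recursion (6). One Gaussian regression and one product of scalar Gaussian integrals establish it. Its sums against the powers $y_k^j$ form the state-space model of [1]. When a steady state exists, its fixed point gives the steady-state and tracking formulas.
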